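\documentclass{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tg}{\mathbf{y}}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\HL}{HL}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Stable nondifferentiability at optimal controls]{Stable nondifferentiability at optimal controls of a nonsmooth semilinear elliptic tracking problem in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 49K20, 49K40; Secondary: 49J52, 35R35}
\keywords{Nonsmooth semilinear elliptic equation, Strong stationarity, Level set, Dead core, Stability, Maximal function}

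\begin{abstract}
We study a tracking problem with distributed and boundary controls for a planar semilinear elliptic equation whose monotone, piecewise $C^1$ nonlinearity $d$ has one kink $\bar t$. The control-to-state operator is nondifferentiable exactly where the state equals $\bar t$ on a set of positive measure. We ask whether this can happen at an optimal control and survive all small $L^2$-perturbations of the desired states. Under a mild condition on the bound for the distributed control, we prove that a strict local minimizer has this property if and only if the desired state lies in an explicit open interval on a part of that set of positive measure. The interval is nonempty if and only if $\lambda:=d(\bar t)[d'(\bar t+)-d'(\bar t-)]>0$. When the distributed control is unconstrained, we obtain a trichotomy for all values of the control costs: the desired states that admit a local minimizer at a point of nondifferentiability form an empty set if $\lambda<0$, a meagre set if $\lambda=0$, and a set with interior points if $\lambda>0$. In the last case, for Lipschitz $d$ and desired states close to $\bar t$, we also locate the level set as the cost of the distributed control tends to zero.
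\end{abstract}

\maketitle

\section{Introduction}

Optimality conditions for control problems with a nonsmooth semilinear state equation have received much attention. Regularization leads to systems of Clarke type \cite{Tiba}. The sharper strong stationarity systems were obtained in \cite{MeyerSusu,CCMW} without control constraints and in \cite{Betz} with them. Nhu and Son \cite{NS} treat distributed and boundary controls and a general monotone nonlinearity $d$ with one kink $\bar t$. Their optimality system is built from two Bouligand generalized derivatives of the control-to-state operator $S$, and it contains two nonnegative multipliers supported in the level set $\{\bar y=\bar t\}$ of the optimal state. We call this set the \emph{plateau}.

These conditions differ from the classical ones only when the plateau has positive measure, which is also the only case in which $S$ is not G\^ateaux differentiable. There are reasons to expect this case to be exceptional. On a monotone line of controls it occurs at most countably often; see \cite[Lem.~3.7]{NS} and its proof. For $d=\max(0,\cdot)$, the reduced objective is differentiable at every stationary point, provided that the domain is regular and the control bounds are absent or strictly enclose zero; see \cite{ChristofMuller} and \cite[Cor.~4.1]{Nhu}. The examples with a plateau of positive measure in \cite{CCMW,Nhu} have data fitted exactly to the solution. This suggests the following question, which we have not found in the literature.

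\begin{quote}
\emph{Can an optimal control be a point of nondifferentiability of $S$ in a way that no small perturbation of the desired states removes?}
\end{quote}

In this paper we show that it can, and we determine when. Let $d_1'(\bar t)$ and $d_2'(\bar t)$ be the left and right slopes at the kink, let $\kappa$ be the cost of the distributed control, and put
\begin{equation}\label{eq:window}
\begin{gathered}
\omega_i:=\bar t+\kappa\, d(\bar t)\,d_i'(\bar t),\qquad W:=\{t\in\R\mid\omega_1<t<\omega_2\},\\
\lambda:=d(\bar t)\,[d_2'(\bar t)-d_1'(\bar t)].
\end{gathered}
\end{equation}
The \emph{window} $W$ is nonempty exactly when $\lambda>0$. We assume that the bound for the distributed control is absent, or is lower semicontinuous and differs from $d(\bar t)$ almost everywhere. We prove that the part of the plateau on which the desired state lies in $W$ persists in measure under $L^2$-perturbations (Theorem~\ref{thm:persist}). This needs no regularity of the plateau and no second-order condition. At a strict local minimizer, nondifferentiability is stable if and only if that part has positive measure (Theorem~\ref{thm:iff}). Without a bound for the distributed control, nondifferentiability at a local minimizer occurs for a nonempty open set of desired states if and only if $\lambda>0$ (Theorem~\ref{thm:tri}). The usual model $d=\max(0,\cdot)$ is thus the borderline case.

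The reason for the threshold can be seen by testing the state equation with the constant $\kappa d(\bar t)$. This shows that the control cost contains the term $\frac{\kappa\lambda}{2}\norm{y-\bar t}_{L^1(\Omega)}$, which attracts the state to the kink if $\lambda>0$. In finite dimensions, the persistence of such a structure under strict complementarity belongs to the theory of partial smoothness \cite{Lewis}. For an $L^1$-cost on the control, the zero set can be read off from a pointwise formula \cite{Stadler}. For second-order obstacle problems, stability of the coincidence set is proved with the maximum principle \cite{Rodrigues}. Here the optimality system is of fourth order, and neither tool is available.

The closest results we know concern compact supports and dead cores for higher-order equations \cite{BerkovitzPollard,Bernis,ADS}. From the energy methods of \cite{Bernis,ADS} we borrow the combination of a local energy inequality with interpolation. These methods produce a dead core in regions where the source vanishes or is pointwise small. An arbitrarily small $L^2$-perturbation, however, can move the desired state out of $\overline W$ on a dense open set, and the plateau then contains no disc. We therefore prove a criterion for a \emph{single point} to belong to the plateau, which involves the data only through a maximal function. Its iteration over scales is in the spirit of \cite{Caffarelli}. We then show that the criterion is met at almost every point of the plateau at which the desired state lies in $W$.

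Section~\ref{sec:setting} contains the assumptions and the main results. Section~\ref{sec:local} develops the local analysis of the optimality system, and Section~\ref{sec:proofs} gives the proofs of the theorems. Conclusions and an appendix on a mean value inequality close the paper.

\section{The problem, assumptions, notation, and main results}\label{sec:setting}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $H:=L^2(\Omega)\times L^2(\Gamma)$. For a \emph{target} $\tg=(y_\Omega,y_\Gamma)\in H$ we consider the problem of \cite{NS}: minimize
\begin{equation}\label{eq:P}\tag{P}
J(u,v):=\tfrac12\norm{y-y_\Omega}_{L^2(\Omega)}^2+\tfrac\alpha2\norm{y-y_\Gamma}_{L^2(\Gamma)}^2+\tfrac\kappa2\norm{u}_{L^2(\Omega)}^2+\tfrac{\kappa_\Gamma}2\norm{v}_{L^2(\Gamma)}^2
\end{equation}
over $U_{ad}:=\{(u,v)\in H\mid u\le u_b,\ v\le v_b\}$, where $y=S(u,v)$ solves
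\begin{equation}\label{eq:state}
-\Delta y+d(y)=u\ \text{ in }\Omega,\qquad \partial_\nu y+by=v\ \text{ on }\Gamma .
\end{equation}
The following assumptions are in force throughout.
\begin{enumerate}[label=(A\arabic*)]
\item $\alpha\ge0$, $\kappa,\kappa_\Gamma>0$, and $b\in L^\infty(\Gamma)$ satisfies $b\ge b_0>0$.
\item $d=d_1$ on $(-\infty,\bar t]$ and $d=d_2$ on $[\bar t,\infty)$, where $d_1,d_2\in C^1(\R)$ are nondecreasing, $d_1(\bar t)=d_2(\bar t)$, and $d_1'(\bar t)\ne d_2'(\bar t)$.
\item\label{A3} Either $v_b=\infty$ or $v_b\in L^2(\Gamma)$. Either $u_b=\infty$, or $u_b\in L^2(\Omega)$ is lower semicontinuous and $\meas\{u_b=d(\bar t)\}=0$.
\end{enumerate}
The conditions on a finite $u_b$ are not required in \cite{NS}. They exclude plateaus that are imposed by the bound itself.

\medskip\noindent\emph{Notation.}
We write $B_r(x)$ for an open disc, $(g)_{x,r}$ for the mean of $g$ over it, and $\norm\cdot_\infty$ for the supremum norm on $\Omega$. The scalar products of $L^2(\Omega)$ and $L^2(\Gamma)$ are $(\cdot,\cdot)_\Omega$ and $(\cdot,\cdot)_\Gamma$, and $\mathbf 1_E$ is the characteristic function of $E$. For $g\in L^2(\Omega)$, extended by zero, the Hardy--Littlewood function $\HL(g)(x):=\sup_{r>0}(|g|)_{x,r}$ satisfies
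\begin{equation}\label{eq:HL}
\norm{\HL(g)}_{L^2(\R^2)}\le C\norm g_{L^2(\Omega)};
\end{equation}
see \cite[Chap.~I]{Stein}. The constant $C$ may change from line to line.

\medskip
We use three known facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} The map $S:H\to H^1(\Omega)\cap C(\overline\Omega)$ is globally Lipschitz and takes weakly convergent sequences to strongly convergent ones. It is directionally differentiable, and $\xi=S'(u,v;\varphi,\psi)$ solves $-\Delta\xi+d'(y;\xi)=\varphi$, $\partial_\nu\xi+b\xi=\psi$. It is G\^ateaux differentiable at $(u,v)$ if and only if $\meas\{S(u,v)=\bar t\}=0$. See \cite[(3.2), Props.~3.1 and 3.2]{NS}.
\item\label{F2} If $z\in H^1(\Omega)$ and $\Delta z\in L^2(\Omega)$, then $z\in H^2_{\rm loc}(\Omega)$ and $\Delta z=0$ a.e.\ on each level set of $z$. See \cite[Lem.~4.1]{ChristofMuller} and \cite[Lem.~5.1]{NS}.
\item\label{F3} Every local minimizer $(\bar u,\bar v)$, with state $\bar y$, satisfies $\bar u=\min\{u_b,-p_-/\kappa\}$ for some $p_-\in C(\overline\Omega)$ \cite[Thm.~2.2]{NS}. If $\{\bar y=\bar t\}\cap\overline{\{\bar u=u_b\}}$ is a null set, then by \cite[Thm.~2.5]{NS} there are $p\in H^1(\Omega)\cap C(\overline\Omega)$ and $a\in L^\infty(\Omega)$ with
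\begin{subequations}\label{eq:OS}
\begin{gather}
-\Delta p+ap=\bar y-y_\Omega\ \text{in }\Omega,\qquad\partial_\nu p+bp=\alpha(\bar y-y_\Gamma)\ \text{on }\Gamma,\label{eq:adj}\\
\bar u=\min\{u_b,-p/\kappa\},\qquad a\in\partial_Cd(\bar y)\quad\text{a.e.\ in }\Omega,\label{eq:proj}\\
p\,[d_1'(\bar t)-d_2'(\bar t)]\ge0\quad\text{a.e.\ in }\{\bar y=\bar t\}.\label{eq:sign}
\end{gather}
\end{subequations}
Here $\partial_Cd(t)=\{d'(t)\}$ for $t\neq\bar t$, and $\partial_Cd(\bar t)$ is the closed interval between $d_1'(\bar t)$ and $d_2'(\bar t)$.
\end{enumerate}

For a local minimizer $(\bar u,\bar v)$ with state $\bar y$ we set
\[
M:=\{x\in\Omega\mid\bar y(x)=\bar t\},\qquad M^W:=M\cap\{y_\Omega\in W\},
\]
with $W$ from \eqref{eq:window}. We call the minimizer \emph{nonsmooth} if $\meas(M)>0$, that is, if $S$ is not G\^ateaux differentiable there, and \emph{smooth} otherwise. The inequalities in the following proposition are implicit in the proof of \cite[Thm.~2.5]{NS}.

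\begin{proposition}\label{prop:window}
Every local minimizer satisfies \eqref{eq:OS}, and
\begin{equation}\label{eq:onM}
\bar u=-p/\kappa=d(\bar t)<u_b,\qquad \omega_1\le y_\Omega\le\omega_2\qquad\text{a.e.\ in }M.
\end{equation}
If $\meas(M^W)>0$, then $J$ is not G\^ateaux differentiable at $(\bar u,\bar v)$ either.
\end{proposition}

\begin{proof}
By \ref{F2} and \ref{A3}, $\bar u=d(\bar t)<u_b$ a.e.\ in $M$. The set $\{\bar u=u_b\}=\{u_b\le-p_-/\kappa\}$ is closed in $\Omega$, so \ref{F3} gives \eqref{eq:OS}. Almost everywhere in $M$ we get $p=-\kappa d(\bar t)$, then $\Delta p=0$, and then $y_\Omega=\bar t+\kappa d(\bar t)a$. If $\meas(M)>0$, then \eqref{eq:sign} gives $\lambda\ge0$, and \eqref{eq:onM} follows.

Let $\xi=S'(\bar u,\bar v;\varphi,0)$. Testing \eqref{eq:adj} with $\xi$ and the equation for $\xi$ with $p$ yields
\[
J'(\bar u,\bar v;\varphi,0)=(p+\kappa\bar u,\varphi)_\Omega+\int_M(\omega_2-y_\Omega)\,\xi^++(y_\Omega-\omega_1)\,\xi^-\,dx,
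\]
where $\xi^\pm=\max\{\pm\xi,0\}$. For $\varphi=\pm1$ we have $\xi\ne0$ a.e.\ by \ref{F2}. If $\meas(M^W)>0$, the derivatives in these two opposite directions therefore have a positive sum.
\end{proof}

On $M$, the two multipliers $\mu_-$ and $\mu_+$ of \cite[Thm.~2.2]{NS} are positive constant multiples of $y_\Omega-\omega_1$ and $\omega_2-y_\Omega$. So $M^W$ is the set where both are positive. Our first result says that this set is stable.

\begin{theorem}[Persistence]\label{thm:persist}
Let $\tg_n\to\tg$ in $H$. Let $(u_n,v_n)$ and $(\bar u,\bar v)$ be local minimizers for the targets $\tg_n$ and $\tg$, with $(u_n,v_n)\rightharpoonup(\bar u,\bar v)$ in $H$. Then the associated sets satisfy
\[
\meas(M^W\setminus M_n^W)\to0\qquad\text{and}\qquad\meas(M_n\setminus M)\to0.
\]
In particular, if $y_\Omega\notin\{\omega_1,\omega_2\}$ a.e.\ in $M$, then $\mathbf 1_{M_n}\to\mathbf 1_M$ in $L^1(\Omega)$.
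\end{theorem}

We call a local minimizer $(\bar u,\bar v)$ for the target $\tg$ \emph{stably nonsmooth} if there is $\sigma>0$ such that, for every target within distance $\sigma$ of $\tg$, every local minimizer within distance $\sigma$ of $(\bar u,\bar v)$ is nonsmooth. Both distances are taken in $H$. Near a strict local minimizer, such perturbed minimizers exist by Lemma~\ref{lem:nearby}.

\begin{theorem}[Characterization]\label{thm:iff}
A strict local minimizer is stably nonsmooth if and only if $\meas(M^W)>0$.
\end{theorem}

The next theorem decides for which nonlinearities nonsmooth minimizers occur for an open set of targets. It places no restriction on $\kappa$, $\kappa_\Gamma$, or the size of $\Omega$.

\begin{theorem}[Trichotomy]\label{thm:tri}
Let $\mathcal N\subset H$ be the set of targets for which \eqref{eq:P} has a nonsmooth local minimizer.
\begin{enumerate}[label=(\alph*)]
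\item If $\lambda<0$, then $\mathcal N$ is empty.
\item If $\lambda=0$, then $\mathcal N$ is meagre.
\item If $\lambda>0$ and $u_b=\infty$, then $\mathcal N$ contains a nonempty open set, each of whose targets has a local minimizer with $\meas(M^W)>0$. If in addition $|d(t)|\le C(1+t^2)$, this set can be chosen so that every global minimizer has $\meas(M^W)>0$.
\end{enumerate}
\end{theorem}

Part (c) cannot hold for arbitrary bounds, because all admissible states lie below $S(u_b,v_b)$, which may lie below $\bar t$. The plateaus constructed in its proof are small. Large ones form when $\kappa$ is small. For $\lambda>0$ we put
\[
I_0:=\bigl(d(\bar t)d_1'(\bar t),\,d(\bar t)d_2'(\bar t)\bigr),\qquad\text{so that}\quad W=\bar t+\kappa I_0 .
\]

\begin{theorem}[Small control cost]\label{thm:small}
Let $\lambda>0$ and $u_b=\infty$, and let $d$ be globally Lipschitz. Let $O\subset\Omega$ be open and $f\in L^2(O)$. For $\kappa\in(0,1)$ consider targets that are bounded in $H$ and satisfy $y_\Omega=\bar t+\kappa f$ in $O$, the other data being fixed. Let $M_\kappa$ be the plateau of any global minimizer.
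\begin{enumerate}[label=(\alph*)]
\item Almost every $x\in O$ with $f(x)\in I_0$ belongs to $M_\kappa$ for all sufficiently small $\kappa$. If $f\notin\partial I_0$ a.e., then $\mathbf 1_{M_\kappa}\to\mathbf 1_{\{f\in I_0\}}$ in $L^1(O)$ as $\kappa\to0$.
\item If $f$ takes its values in a compact subset of $I_0$, there is $C>0$ such that, for all small $\kappa$,
\[
\{x\in O\mid\dist(x,\partial O)>C\kappa^{1/4}|\log\kappa|\}\subset M_\kappa .
\]
\end{enumerate}
\end{theorem}

Where the target stays inside the window, persistence holds with a rate.

\begin{theorem}[Quantitative persistence]\label{thm:rate}
Let $\lambda>0$ and $u_b=\infty$. Let $W'\subset W$ be a compact interval, let $y_\Omega\in W'$ a.e.\ in an open set $O\subset\Omega$, and let $(\bar u,\bar v)$ be a local minimizer. Then $O\cap M$ differs from its interior by a null set. Moreover, there are $C,\sigma_0>0$, depending only on $d$, $\kappa$, and $W'$, with the following property. If $0<\sigma\le\sigma_0$ and a local minimizer for a target $(\tilde y_\Omega,\tilde y_\Gamma)$ has a state $\tilde y$ with $\norm{\tilde y-\bar y}_\infty\le\sigma$, then
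\[
\meas\{x\mid B_{C\sigma^{1/4}}(x)\subset O\cap M,\ \tilde y(x)\ne\bar t\}\le C\norm{\tilde y_\Omega-y_\Omega}_{L^2(O)}^2 .
\]
\end{theorem}

\begin{remark}
Let $d(t)=c+\max(0,t)$ and $u_b=\infty$, so that $\lambda=c$. For $c<0$ every local minimizer is smooth, whatever the target. For $c=0$ this holds for generic targets. For $c>0$, $y_\Omega\equiv\kappa c/2$, and small $\kappa$, every globally optimal state vanishes outside a boundary layer of width $O(\kappa^{1/4}|\log\kappa|)$, and every global minimizer is stably nonsmooth. An example with $d(0)=0$ and $\lambda>0$ is $d(t)=\max(t,2t-1)$, for which $W=(1+\kappa,1+2\kappa)$.
\end{remark}

\section{The optimality system near the plateau}\label{sec:local}

In this section $(\bar u,\bar v)$ is a local minimizer and $p,a$ are as in \eqref{eq:OS}. We set
\[
w:=\bar y-\bar t,\qquad q:=-p/\kappa-d(\bar t),\qquad f:=(y_\Omega-\bar t)/\kappa .
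\]
Let $A:=(d(\bar y)-d(\bar t))/w$ where $w\neq0$, and $A:=0$ elsewhere. We call an open set $O\subset\Omega$ \emph{free} if $d(\bar t)+q<u_b$ in $O$. If $u_b=\infty$, then $\Omega$ is free. The functions $w$ and $q$ belong to $H^2_{\rm loc}(\Omega)\cap C(\overline\Omega)$. On a free set, \eqref{eq:state} and \eqref{eq:OS} become
\begin{subequations}
\begin{align}
-\Delta w+Aw&=q,\label{eq:w}\\
-\Delta q+aq+\kappa^{-1}w+d(\bar t)a&=f.\label{eq:q}
\end{align}
\end{subequations}

\subsection{A local energy inequality}

\begin{lemma}\label{lem:energy}
There is an absolute constant $C_0$ with the following property. Let $B_r(x)$ be free, let $0\le a,A\le L$ a.e.\ in $B_r(x)$, and let $0<h<r$. Then there is $\eta\in C_c^\infty(B_r(x))$ with $0\le\eta\le1$ and $\eta=1$ on $B_{r-h}(x)$ such that
\begin{equation}\label{eq:energy}
\int\eta^4\Bigl[\tfrac12q^2+(\kappa^{-1}-L^2)w^2+(d(\bar t)a-f)w\Bigr]dx\le\frac{C_0}{h^4}\int_{B_r(x)}w^2\,dx .
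\end{equation}
\end{lemma}

\begin{proof}
Choose $\eta$ with $|\nabla\eta|^2+|\Delta\eta|\le Ch^{-2}$. Put $X:=\norm{\eta^2q}_{L^2}$ and $Y:=h^{-2}\norm w_{L^2(B_r(x))}$. Testing \eqref{eq:w} with $\eta^2w$ gives
\[
h^{-2}\norm{\eta\nabla w}_{L^2}^2\le2XY+CY^2 .
\]
Next we multiply \eqref{eq:q} by $\eta^4w$, move the Laplacian onto $\eta^4w$, and use \eqref{eq:w}. This gives
\[
\int\eta^4\bigl[q^2+\kappa^{-1}w^2+(d(\bar t)a-f)w\bigr]=\int\eta^4(A-a)qw+\int q\bigl(2\nabla(\eta^4)\cdot\nabla w+w\Delta(\eta^4)\bigr).
\]
The right-hand side is at most
\[
LX\norm{\eta^2w}_{L^2}+CX\bigl(h^{-1}\norm{\eta\nabla w}_{L^2}+Y\bigr)\le LX\norm{\eta^2w}_{L^2}+C(X^{3/2}Y^{1/2}+XY).
\]
By Young's inequality this is at most $\frac12X^2+L^2\norm{\eta^2w}_{L^2}^2+C_0Y^2$.
\end{proof}

The sign of $\lambda$ enters through the last term on the left of \eqref{eq:energy}. Let $\lambda>0$, and let $I\subset I_0$ be a compact interval, possibly a single point. Put $\gamma:=\frac12\dist(I,\partial I_0)$. Choose $\delta>0$ such that $|d(\bar t)|\,|d_i'(t)-d_i'(\bar t)|\le\gamma$ for $|t-\bar t|\le\delta$ and $i=1,2$. Where $0<w\le\delta$ we have $d(\bar t)a\ge\max I+\gamma$, and where $-\delta\le w<0$ we have $d(\bar t)a\le\min I-\gamma$. Hence, with $e:=\dist(f,I)$,
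\begin{equation}\label{eq:coercive}
(d(\bar t)a-f)w\ge(\gamma-e)|w|\qquad\text{a.e.\ in }\{|w|\le\delta\}.
\end{equation}

\subsection{A pointwise criterion for the plateau}

\begin{lemma}\label{lem:criterion}
Let $\lambda>0$ and let $I\subset I_0$ be a compact interval. There are $\varepsilon,r_0\in(0,1)$, depending only on $d$ and $I$, such that the following holds. If $r\le r_0$, $B_r(x_0)$ is free, and
\[
\sup_{B_r(x_0)}|w|\le\varepsilon r^4,\qquad\sup_{0<\rho\le r}\bigl(\dist(f,I)\bigr)_{x_0,\rho}\le\varepsilon,
\]
then $w(x_0)=0$.
\end{lemma}

\begin{proof}
Let $L$ bound $d_1'$ and $d_2'$ on $[\bar t-\delta,\bar t+\delta]$. Choose $r_0$ with $r_0^4\le\delta$ and $Lr_0^2\le1$. We write $B_\rho:=B_\rho(x_0)$. In $B_r$ we have $|w|\le\delta$ and thus $0\le a,A\le L$. The constants below depend only on $\gamma$.

Suppose that $\sup_{B_\rho}|w|\le\varepsilon\rho^4$ for some $\rho\le r$. We apply \eqref{eq:energy} on $B_\rho$ with $h=\rho/4$, drop the term $\kappa^{-1}w^2$, and use \eqref{eq:coercive}:
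\[
\int_{B_{3\rho/4}}\bigl(\tfrac12q^2+\gamma|w|\bigr)\le C\rho^{-4}\int_{B_\rho}w^2+\int_{B_\rho}e|w|\le C\varepsilon^2\rho^6 .
\]
Together with \eqref{eq:w} this gives
\[
\norm w_{L^1(B_{3\rho/4})}\le C\varepsilon^2\rho^6,\qquad\norm{\Delta w}_{L^2(B_{3\rho/4})}\le C\varepsilon\rho^3 .
\]
For $x\in B_{\rho/2}$ we apply the mean value inequality \eqref{eq:mean} on $B_{s\rho}(x)$ with $s:=\varepsilon^{1/3}/4$ and obtain
\[
|w(x)|\le C(s^{-2}\varepsilon^2+s\varepsilon)\rho^4\le C_1\varepsilon^{4/3}\rho^4 .
\]
Fix $\varepsilon$ with $C_1\varepsilon^{1/3}\le1/16$. Then $\sup_{B_{\rho/2}}|w|\le\varepsilon(\rho/2)^4$. By induction, $|w(x_0)|\le\varepsilon(2^{-j}r)^4$ for all $j$.
\end{proof}

\begin{corollary}\label{cor:measure}
Let $\lambda$, $I$, $\varepsilon$, and $r_0$ be as in Lemma~\ref{lem:criterion}. If $r\le r_0$, $O$ is free, and $|w|\le\varepsilon r^4$ in $O$, then
\[
\meas\{x\mid B_r(x)\subset O,\ w(x)\ne0\}\le C\varepsilon^{-2}\int_O\dist(f,I)^2\,dx .
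\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:criterion}, the set on the left lies in $\{\HL(e\mathbf 1_O)>\varepsilon\}$. Apply \eqref{eq:HL} and Chebyshev's inequality.
\end{proof}

The first hypothesis of Lemma~\ref{lem:criterion} holds at small scales almost everywhere on the plateau, however irregular that set is.

\begin{lemma}\label{lem:flat}
Almost every $x_0\in M$ has a free neighborhood and satisfies $\sup_{B_r(x_0)}|w|=o(r^4)$ as $r\to0$.
\end{lemma}

\begin{proof}
By \eqref{eq:onM} and \ref{F2}, $q=\Delta q=0$ and $d(\bar t)<u_b$ a.e.\ in $M$. So almost every $x_0\in M$ is a density point of $M$ with
\[
q(x_0)=0,\qquad d(\bar t)<u_b(x_0),\qquad(|\Delta q|^2)_{x_0,r}\to0 .
\]
Such a point has a free neighborhood because $u_b$ is lower semicontinuous. We apply Lemma~\ref{lem:mean}(b) three times, with suprema taken over $B_r(x_0)$. With $k=0$ it gives $\sup|q|=o(r^2)$. Since $\Delta w=Aw-q$ tends to zero at $x_0$, it also gives $\sup|w|=o(r^2)$. Now $\sup|\Delta w|=o(r^2)$, and the case $k=2$ gives the claim.
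\end{proof}

\section{Proofs of main results}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:nearby}
Let $(\bar u,\bar v)$ be a strict local minimizer for $\tg$, and let $\tg_n\rightharpoonup\tg$ weakly in $H$. For large $n$ there are local minimizers $(u_n,v_n)$ for $\tg_n$ with $(u_n,v_n)\to(\bar u,\bar v)$ strongly in $H$.
\end{lemma}

\begin{proof}
Let $U$ be the intersection of $U_{ad}$ with a closed ball around $(\bar u,\bar v)$ in which this point is the only minimizer of $J$. Let $(u_n,v_n)$ minimize the perturbed objective $J_n$ over $U$. By \ref{F1}, $S(U)$ is compact in $C(\overline\Omega)$. Hence $J_n-J$ tends to zero uniformly on $U$, up to additive constants, and $J(u_n,v_n)\to J(\bar u,\bar v)$. Weak lower semicontinuity and uniqueness give $(u_n,v_n)\rightharpoonup(\bar u,\bar v)$. The tracking terms then converge, so the control costs do too, and the convergence is strong. For large $n$ the ball constraint is therefore inactive.
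\end{proof}

The difficulty in Theorem~\ref{thm:tri}(c) is that $J$ need not be convex and $d_1,d_2$ are only $C^1$. The nonconvex term in the expansion of $J$ is weighted by the control. We therefore create a plateau with controls that have a small $L^1$-norm and that act only where the state is close to one of two chosen values.

\begin{lemma}\label{lem:reference}
Let $d(\bar t)>0$, $t_2<t_1:=\bar t$, and $v_0\in L^2(\Gamma)$. There is $K\ge|t_1|+|t_2|$ with the following property. For every $m>0$ there are a disc $B\subset\Omega$ and nonnegative functions $u_{1,n},u_{2,n}\in C_c^\infty(\Omega)$ such that $\hat u_n:=u_{1,n}-u_{2,n}$ and $\hat y_n:=S(\hat u_n,v_0)$ satisfy:
\begin{enumerate}[label=(\roman*)]
\item $\int_\Omega(u_{1,n}+u_{2,n})\,dx\le m$ and $\norm{\hat y_n}_\infty\le K$;
\item $u_{1,n}=d(\bar t)$ and $u_{2,n}=0$ in $B$, and $\hat y_n\to\bar t$ uniformly in $B$;
\item $\int_\Omega u_{i,n}|\hat y_n-t_i|\,dx\to0$ for $i=1,2$.
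\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $0\in\Omega$. Put $y_0:=S(0,v_0)$, $k:=\norm{y_0}_\infty+|t_1|+|t_2|$, and $K:=4k+1$. For small $\rho>0$ let
\[
D_1:=\{|x|\le\rho^4\},\qquad D_2:=\{\rho^3\le|x|\le\rho^2\}.
\]
Fix a smooth $G:\R\to[-1,1]$ that equals $0$ on $(-\infty,1]$, $-1$ near $[2,3]$, and $1$ near $[4,\infty)$. The function $\zeta(x):=G(\log|x|/\log\rho)$ belongs to $C_c^\infty(\Omega)$. It equals $1$ near $D_1$ and $-1$ near $D_2$, and $\norm\zeta_{H^1}^2\le C/|\log\rho|$.

\emph{Step 1: An obstacle problem.} Minimize the strictly convex, coercive, lower semicontinuous functional
\[
E(z):=\frac12\int_\Omega|\nabla z|^2+\frac12\int_\Gamma bz^2+\int_\Omega\int_0^{z}[d(y_0+\tau)-d(y_0)]\,d\tau\,dx\in[0,\infty]
\]
over all $z\in H^1(\Omega)$ with $y_0+z\ge t_1$ a.e.\ in $D_1$ and $y_0+z\le t_2$ a.e.\ in $D_2$. Truncation at $\pm k$ preserves the constraints and does not increase $E$, so the minimizer satisfies $|z|\le k$. Since $k\zeta$ is feasible, $\norm z_{H^1}\le C\norm\zeta_{H^1}$. Put $y_*:=y_0+z$ and
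\[
\mu(\psi):=\int_\Omega\nabla y_*\cdot\nabla\psi+d(y_*)\psi\,dx+\int_\Gamma(by_*-v_0)\psi,\qquad\psi\in H^1(\Omega).
\]
Subtracting the equation for $y_0$ shows that $|\mu(\psi)|\le C\norm z_{H^1}\norm\psi_{H^1}$. These constants do not depend on $\rho$.

If $\psi$ is bounded and $z+\tau\psi$ is feasible for small $\tau>0$, then $\mu(\psi)\ge0$. Hence $\mu=\mu_1-\mu_2$, where $\mu_i$ is a nonnegative measure supported in $D_i$. Its total variation is $\mu(\zeta)\le C/|\log\rho|$. We fix $\rho$ so that this is at most $m$.

Take $\eta_i\in C_c^\infty(\Omega)$ with values in $[0,1]$, equal to $1$ near $D_i$ and to $0$ near the other set. Then $\mu_i=\pm\eta_i\mu\in H^{-1}(\R^2)$. Both directions $\pm\eta_i|y_*-t_i|$ are feasible, so
\begin{equation}\label{eq:compl}
\langle\mu_i,\eta_i|y_*-t_i|\rangle=0,\qquad i=1,2 .
\end{equation}
Now let $\psi:=(y_*-\bar t)^+$ in $B_{\rho^2}(0)$ and $\psi:=0$ elsewhere. This function vanishes in $D_2$, so it lies in $H_0^1(\Omega)$. The direction $-\psi$ is feasible and $d(\bar t)>0$, whence $0\ge\mu(\psi)\ge\int|\nabla\psi|^2$. Thus $\psi=0$. It follows that $y_*=\bar t$ in $D_1$, and that $\mu=d(\bar t)\,dx$ in the interior of $D_1$.

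\emph{Step 2: Mollification.} Let $\varphi_n$ be standard mollifiers. Put $u_{i,n}:=\mu_i*\varphi_n$ and $B:=B_{\rho^4/2}(0)$. Take $\theta\in C_c^\infty(\Omega)$ with $0\le\theta\le1$ and $\theta=1$ near $D_1\cup D_2$, and set
\[
y_n:=(\theta y_*)*\varphi_n+(1-\theta)y_* .
\]
Then $y_n\to y_*$ in $H^1(\Omega)$, $|y_n|\le4k$, and $y_n=\bar t$ in $B$ for large $n$. We have $-\Delta(\theta y_*)=\mu+g$ with a compactly supported $g\in L^2(\Omega)$. Therefore
\[
y_n=S(\hat u_n+g_n,v_0),\qquad g_n:=g*\varphi_n-g+d(y_n)-d(y_*)\to0\ \text{ in }L^2(\Omega).
\]
By the global Lipschitz continuity of $S$, $\hat y_n-y_n\to0$ in $H^1(\Omega)\cap C(\overline\Omega)$. After dropping finitely many $n$ we obtain (i) and (ii). Finally, $u_{i,n}\to\mu_i$ in $H^{-1}(\R^2)$ and $\eta_i|\hat y_n-t_i|\to\eta_i|y_*-t_i|$ in $H^1(\R^2)$. So (iii) follows from \eqref{eq:compl}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:persist}--\ref{thm:rate}}

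\begin{proof}[\textbf{Proof of Theorem~\ref{thm:persist}}]
We attach the index $n$ to the objects of Section~\ref{sec:local} that belong to $(u_n,v_n)$. By \ref{F1}, $w_n\to w$ uniformly. Since $M_n\setminus M\subset\{0<|w|\le\norm{w_n-w}_\infty\}$, the second limit holds. For the first we may assume $\lambda>0$. It suffices to prove it along some subsequence of any given subsequence.

The $a_n$ are nonnegative and uniformly bounded. By \eqref{eq:adj}, the $q_n$ are bounded in $H^1(\Omega)$ and in $H^2_{\rm loc}(\Omega)$. Using also \eqref{eq:HL}, we pass to a subsequence for which
\[
q_n\to q_\infty\ \text{locally uniformly},\qquad f_n\to f\ \text{ and }\ \HL(f_n-f)\to0\ \text{a.e.}
\]
The limit in \eqref{eq:proj} gives $\bar u=\min\{u_b,d(\bar t)+q_\infty\}$. Hence $d(\bar t)+q_\infty<u_b$ a.e.\ in $M$ by \eqref{eq:onM}.

Almost every $x_0\in M^W$ satisfies this strict inequality, the two pointwise limits, and the conclusion of Lemma~\ref{lem:flat}, and is a Lebesgue point of $f$. Fix such a point, and let $\varepsilon,r_0$ be the constants of Lemma~\ref{lem:criterion} for $I:=\{f(x_0)\}$. They do not depend on $n$. Choose $r\le r_0$ so small that
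\[
\sup_{B_r(x_0)}|w|\le\tfrac\varepsilon2r^4,\qquad\sup_{0<\rho\le r}(|f-f(x_0)|)_{x_0,\rho}\le\tfrac\varepsilon2,
\]
and that $d(\bar t)+q_n<u_b$ in $B_r(x_0)$ for all large $n$. The last requirement can be met because $u_b$ is lower semicontinuous. For large $n$ we also have $\norm{w_n-w}_\infty\le\varepsilon r^4/2$, $\HL(f_n-f)(x_0)\le\varepsilon/2$, and $f_n(x_0)\in I_0$. Lemma~\ref{lem:criterion} then gives $w_n(x_0)=0$, so $x_0\in M_n^W$. Dominated convergence yields $\meas(M^W\setminus M_n^W)\to0$.

The last assertion follows because in that case $M\setminus M^W$ is null by \eqref{eq:onM}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iff}}]
If $\meas(M^W)>0$, Theorem~\ref{thm:persist} excludes a sequence of smooth local minimizers that converges to $(\bar u,\bar v)$ and whose targets converge to $\tg$. So $(\bar u,\bar v)$ is stably nonsmooth. This direction does not use strictness.

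Let $\meas(M^W)=0$. If $\lambda<0$, then $(\bar u,\bar v)$ itself is smooth by \eqref{eq:onM}. So let $\lambda\ge0$, and let $\sigma>0$. For $\tau>0$ put
\[
O_\tau:=\{|\bar y-\bar t|<\tau\},\qquad E_\tau:=O_\tau\cap\{y_\Omega\in W\}.
\]
As $\tau\to0$, $\meas(E_\tau)\to\meas(M^W)=0$. Fix $\tau$ with $\kappa\lambda\meas(E_\tau)^{1/2}<\sigma$. On $E_\tau$ write $y_\Omega=\vartheta\omega_2+(1-\vartheta)\omega_1$ with $0<\vartheta<1$. Since the Lebesgue measure has no atoms, there are sets $F_n\subset E_\tau$ with $\mathbf 1_{F_n}\rightharpoonup\vartheta$ in $L^2(E_\tau)$. Define
\[
y_{\Omega,n}:=\begin{cases}\omega_2+1/n&\text{in }F_n\cup\{y_\Omega=\omega_2\},\\ \omega_1-1/n&\text{in }(E_\tau\setminus F_n)\cup\{y_\Omega=\omega_1,\ y_\Omega\neq\omega_2\},\\ y_\Omega&\text{elsewhere.}\end{cases}
\]
Then $y_{\Omega,n}\rightharpoonup y_\Omega$, $\norm{y_{\Omega,n}-y_\Omega}_{L^2(\Omega)}<\sigma$ for large $n$, and $y_{\Omega,n}\notin[\omega_1,\omega_2]$ in $O_\tau$. Lemma~\ref{lem:nearby} provides local minimizers for the targets $(y_{\Omega,n},y_\Gamma)$ that converge strongly to $(\bar u,\bar v)$. Their states converge uniformly, so $M_n\subset O_\tau$ for large $n$. By \eqref{eq:onM}, $M_n$ is then a null set. As $\sigma$ was arbitrary, $(\bar u,\bar v)$ is not stably nonsmooth.
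\end{proof}

\begin{remark}
With $O_\tau=\Omega$, the same construction approximates any strict local minimizer by smooth local minimizers whose targets converge weakly. So the strong convergence of the targets in Theorem~\ref{thm:persist} cannot be replaced by weak convergence.
\end{remark}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tri}}]
\emph{Ad (a).} Here $\omega_1>\omega_2$, so \eqref{eq:onM} forces $\meas(M)=0$.

\emph{Ad (b).} Here $d(\bar t)=0$ and $\omega_1=\omega_2=\bar t$. By \eqref{eq:onM}, $\mathcal N$ is contained in the union of the sets $\{\tg\mid\meas\{y_\Omega=\bar t\}\ge1/j\}$, $j\in\mathbb N$. Each of them is closed by Fatou's lemma. Each has empty interior, because $\{y_\Omega+c=\bar t\}$ is null for all but countably many constants $c$.

\emph{Ad (c).} Put $a_1:=\frac12(d_1'(\bar t)+d_2'(\bar t))$, so that $d(\bar t)a_1$ is the midpoint of $I_0$.

\emph{Step 1: An approximate plateau.} We claim that there is a disc $B\subset\Omega$ such that, for every $\sigma>0$, each target in some nonempty open set has a local minimizer with
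\begin{equation}\label{eq:approx}
\sup_B|w|\le\sigma,\qquad\norm{f-d(\bar t)a_1}_{L^2(B)}\le\sigma .
\end{equation}
Under the growth condition we claim \eqref{eq:approx} for all global minimizers.

Let $v_0$ be the admissible boundary control of least norm. We shall only use that the admissible boundary controls form a closed convex set, so that $(v_0,v-v_0)_\Gamma\ge0$ for each of them. We may therefore reverse the signs of states, controls, and targets and replace $d$ by $-d(-\,\cdot)$. This preserves $\lambda$ and \eqref{eq:approx}. So we assume $d(\bar t)>0$, and then $d_1'(\bar t)<a_1<d_2'(\bar t)$.

Put $t_1:=\bar t$. For large $c$, the function $d(t)-c(t-\bar t+2)^2$ attains its maximum over $[\bar t-3,\bar t-1]$ at an interior point $t_2$. Put $a_2:=d'(t_2)$ and
\[
R_i(t):=(-1)^{i+1}\bigl[d(t)-d(t_i)-a_i(t-t_i)\bigr].
\]
Then $R_1\ge0$ near $t_1$, and $R_2(t)\ge-c(t-t_2)^2$ near $t_2$. Let $K$ be given by Lemma~\ref{lem:reference}. Put $T:=\R$ if $d$ grows at most quadratically, and $T:=[-K-1,K+1]$ otherwise. In both cases there is $\Lambda>0$ with
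\begin{equation}\label{eq:parabola}
R_i(t)\ge-\Lambda(t-t_i)^2\qquad\text{for all }t\in T,\ i=1,2 .
\end{equation}
By \ref{F1} there is $c_0>0$ such that, for all $(u,v),(u',v')\in H$,
\[
\tfrac\kappa2\norm{u-u'}_{L^2(\Omega)}^2+\tfrac{\kappa_\Gamma}2\norm{v-v'}_{L^2(\Gamma)}^2\ge2c_0\norm{S(u,v)-S(u',v')}_\infty^2 .
\]
We apply Lemma~\ref{lem:reference} with $m:=c_0/(2\kappa\Lambda)$. For $\mathbf g=(g_\Omega,g_\Gamma)\in H$ we consider the target
\[
y_\Omega:=\hat y_n+\kappa(-\Delta\hat u_n+a_1u_{1,n}-a_2u_{2,n})+g_\Omega,\qquad y_\Gamma:=\hat y_n|_\Gamma+g_\Gamma .
\]

The admissible controls whose states take values in $T$ form a weakly sequentially closed set that contains $(\hat u_n,v_0)$. Let $(u,v)$ be any minimizer of $J$ over this set, let $y:=S(u,v)$, and let $z:=y-\hat y_n$. Testing the difference of the two state equations with $\hat u_n$ gives
\[
(\hat u_n,u-\hat u_n)_\Omega=(-\Delta\hat u_n,z)_\Omega+(\hat u_n,d(y)-d(\hat y_n))_\Omega .
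\]
Expanding the squares in $J$, we therefore obtain
\begin{align*}
0&\ge J(u,v)-J(\hat u_n,v_0)\\
&\ge2c_0\norm z_\infty^2-C\norm{\mathbf g}_H\norm z_\infty+\kappa\sum_{i=1}^2\int_\Omega u_{i,n}\bigl[R_i(y)-R_i(\hat y_n)\bigr]dx .
\end{align*}
By \eqref{eq:parabola} and $|\hat y_n|\le K$, the bracket is at least $-2\Lambda z^2-C|\hat y_n-t_i|$. The choice of $m$ now yields
\[
c_0\norm z_\infty^2\le C\norm{\mathbf g}_H\norm z_\infty+C\sum_{i=1}^2\int_\Omega u_{i,n}|\hat y_n-t_i|\,dx,
\]
with $C$ independent of $n$ and $\mathbf g$. By (iii), $\norm z_\infty$ is as small as we like if $n$ is large and $\norm{\mathbf g}_H$ is small. Once $\norm z_\infty<1$, the state takes values in the interior of $T$, so $(u,v)$ is a local minimizer of \eqref{eq:P}. If $T=\R$, it is an arbitrary global minimizer. By (ii), in $B$ we have
\[
w=z+\hat y_n-\bar t,\qquad f-d(\bar t)a_1=(\hat y_n-\bar t+g_\Omega)/\kappa .
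\]
Fixing $n$ large and letting $\mathbf g$ range over a small open ball proves the claim.

\emph{Step 2: An exact plateau.} Let $\varepsilon,r_0$ be the constants of Lemma~\ref{lem:criterion} for $I:=\{d(\bar t)a_1\}$. Let $B'$ be the disc concentric with $B$ of half its radius, and let $r$ be the minimum of $r_0$ and the radius of $B'$. If \eqref{eq:approx} holds with $\sigma\le\varepsilon r^4$, then Corollary~\ref{cor:measure} gives $\meas(B'\setminus M)\le C\sigma^2$. Chebyshev's inequality gives $\meas(B'\cap\{f\notin I_0\})\le4\sigma^2/\lambda^2$. For small $\sigma$ we conclude that $\meas(M^W)>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:small}}]
Comparison with the control $(0,\min\{0,v_b\})$ shows that $\norm w_{L^2(\Omega)}$ is bounded independently of $\kappa$. Let $L$ be the Lipschitz constant of $d$. Let $I\subset I_0$ be a compact interval, with $\delta$ and $e$ as in \eqref{eq:coercive}. Both $d(\bar t)a$ and $I$ lie between $0$ and $d(\bar t)L$. Using this where $|w|>\delta$ and \eqref{eq:coercive} elsewhere, we get
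\[
(d(\bar t)a-f)w\ge-\frac{|d(\bar t)|L}{\delta}w^2-e|w|\ge-\Bigl(\frac{|d(\bar t)|L}{\delta}+\frac1{4\kappa}\Bigr)w^2-\kappa e^2 .
\]
Let $\kappa$ be so small that $L^2+|d(\bar t)|L/\delta\le1/(4\kappa)$, and put $h:=(8C_0\kappa)^{1/4}$. Fix $x_0\in O$ and write $B_\rho:=B_\rho(x_0)$. If $j\geq1$ and $B_{(j+1)h}\subset O$, then \eqref{eq:energy}, multiplied by $2\kappa$, gives
\[
\int_{B_{jh}}(\kappa q^2+w^2)\le\frac14\int_{B_{(j+1)h}}w^2+2\kappa^2\int_{B_{(j+1)h}}e^2 .
\]
Suppose that $B_{(n+2)h}\subset O$. Iteration yields
\[
\int_{B_{2h}}(\kappa q^2+w^2)\le C4^{-n}+2\kappa^2\sum_{j=0}^{n-1}4^{-j}\int_{B_{(j+3)h}}e^2 .
\]
By \eqref{eq:mean}, \eqref{eq:w}, and $L^2\kappa\le1$, we have $\sup_{B_h}w^2\le Ch^{-2}\int_{B_{2h}}(\kappa q^2+w^2)$. Therefore
\begin{equation}\label{eq:smallk}
\Bigl(h^{-4}\sup_{B_h}|w|\Bigr)^2\le Ch^{-10}4^{-n}+C\sum_{j=0}^{n-1}4^{-j}(j+3)^2\,(e^2)_{x_0,(j+3)h}.
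\end{equation}
Here $C$ is independent of $\kappa$, $n$, and $x_0$. The constants of Lemma~\ref{lem:criterion} are also independent of $\kappa$.

\emph{Ad (a).} Let $f(x_0)\in I_0$ and $(|f-f(x_0)|^2)_{x_0,\rho}\to0$ as $\rho\to0$; the latter holds for a.e.\ $x_0$. Take $I:=\{f(x_0)\}$ and $n:=\lfloor\dist(x_0,\partial O)/h\rfloor-2$. The means in \eqref{eq:smallk} are uniformly bounded, and each tends to zero with $\kappa$. So the right-hand side tends to zero. Lemma~\ref{lem:criterion} with $r=h$ gives $x_0\in M_\kappa$ for small $\kappa$. The convergence in $L^1(O)$ follows from this, \eqref{eq:onM}, and dominated convergence.

\emph{Ad (b).} Choose $I$ with $e=0$ in $O$. If $\dist(x_0,\partial O)>C\kappa^{1/4}|\log\kappa|$ with $C$ large, we can take $n$ so large that the right-hand side of \eqref{eq:smallk} is at most $\varepsilon^2$. Lemma~\ref{lem:criterion} applies as soon as $h\le r_0$.
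\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
Take $I:=(W'-\bar t)/\kappa$, with $\varepsilon,r_0$ from Lemma~\ref{lem:criterion}. By Lemma~\ref{lem:flat}, for a.e.\ $x_0\in O\cap M$ there is $r\le r_0$ such that $B_{2r}(x_0)\subset O$ and $|w|\le\varepsilon r^4$ in $B_{2r}(x_0)$. Lemma~\ref{lem:criterion} applies at every point of $B_r(x_0)$, so this disc lies in $M$.

For the estimate put $\sigma_0:=\varepsilon r_0^4$ and $r:=(\sigma/\varepsilon)^{1/4}$. In the interior of $O\cap M$ we have $|\tilde y-\bar t|\le\varepsilon r^4$ and $\dist((\tilde y_\Omega-\bar t)/\kappa,I)\le|\tilde y_\Omega-y_\Omega|/\kappa$. It remains to apply Corollary~\ref{cor:measure} to the perturbed minimizer on this open set.
\end{proof}

\section{Conclusions}

For problem \eqref{eq:P} with an unconstrained distributed control, the sign of $\lambda$ decides whether nonsmooth optimality conditions are needed for more than exceptional data. If $\lambda\le0$, the classical adjoint calculus applies at all local minimizers for generic targets. If $\lambda>0$, there is a nonempty open set of targets with local minimizers at which neither $S$ nor $J$ is differentiable, and at which both multipliers of \cite{NS} are positive on a set of positive measure. Under \ref{A3}, this positivity characterizes stable nonsmoothness of strict local minimizers. We have not treated bounds $u_b$ that equal $d(\bar t)$ on a set of positive measure.

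\appendix
\section{A mean value inequality}

\begin{lemma}\label{lem:mean}
\begin{enumerate}[label=(\alph*)]
\item There is an absolute constant $C$ such that, for all $z\in H^2(B_\rho(x))$,
\begin{equation}\label{eq:mean}
|z(x)|\le C\bigl(\rho^{-2}\norm z_{L^1(B_\rho(x))}+\rho\norm{\Delta z}_{L^2(B_\rho(x))}\bigr).
\end{equation}
\item Let $z$ be of class $H^2$ near a density point $x_0$ of $\{z=0\}$, and let $k\ge0$. If $\norm{\Delta z}_{L^2(B_r(x_0))}=o(r^{k+1})$ as $r\to0$, then $\sup_{B_r(x_0)}|z|=o(r^{k+2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Ad (a).} Let $\Phi(s):=\frac1{2\pi}\bigl(\log\frac1s-\frac{1-s^2}2\bigr)$, so that $\Phi(1)=\Phi'(1)=0$. Green's formula gives
\[
z(x)=(z)_{x,\rho}-\int_{B_\rho(x)}\Phi(|x'-x|/\rho)\,\Delta z(x')\,dx'
\]
for smooth $z$, and by density for $z\in H^2$. The kernel has $L^2$-norm $C\rho$.

\emph{Ad (b).} Put $N(r):=r^{-k-2}\sup_{B_r(x_0)}|z|$ and $\vartheta(r):=r^{-2}\meas(B_r(x_0)\cap\{z\neq0\})$. Applying (a) with $\rho=r/2$ at each point of $B_{r/2}(x_0)$ gives
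\[
N(r/2)\le C\vartheta(r)N(r)+o(1).
\]
Since $\vartheta(r)\to0$, there is $r_1>0$ such that $N(r/2)\le\frac12N(r)+o(1)$ for $r\le r_1$. As $N$ is bounded on $[r_1/2,r_1]$, it is bounded on $(0,r_1]$. The same inequality then gives $\limsup_{r\to0}N(r)=0$.
\end{proof}

\end{document}
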